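# The linearization principle for stabilization and optimal control of differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask when stabilizability and the linear-quadratic optimal value of a linear differential-algebraic system $[E,A,B]$ carry over to the nonlinear systems which have it as their linearization. No index or constant rank condition is imposed on the nonlinear system. Stabilization is meant locally and in open loop, and only the component of the initial value in the consistency space $\mathcal X$ of the linearization is prescribed. Let the linearization be stabilizable, $\mathcal X\neq\{0\}$, and the stage cost positive definite. We prove that both properties carry over for every smooth nonlinearity if, and only if, $[sE-A,B]$ has full row rank and $\operatorname{rk}E\le\dim\mathcal X+1$. If this condition fails and the dynamics on $\mathcal X$ are not fully actuated, then a nonlinearity with zero Taylor series can prevent all solutions starting in an open half-space from converging to the origin. On the other hand, if the pencil has full row rank and the input acts on the dynamics on $\mathcal X$, then both properties carry over, for any index, as soon as finitely many Taylor coefficients avoid an algebraic hypersurface. Without an input, this last statement is false in general.

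**Keywords:** differential-algebraic equation, linearization, stabilizability, optimal control, input index

## 1 Introduction

The systems studied in this paper are nonlinear differential-algebraic equations (DAEs)

$$\boxed{\tfrac{\mathrm d}{\mathrm dt}Ex(t)=f(x(t),u(t))}\tag{DAE}$$

with $E\in\mathbb R^{l\times n}$, $f\in\mathcal C^\infty(\mathbb R^{n+m},\mathbb R^l)$ and $f(0)=0$. Put $v=(x,u)$ and $[A,B]=Df(0)$. The *linearization* $\frac{\mathrm d}{\mathrm dt}Ex=Ax+Bu$ may have any index and need not be regular.

By a *solution* we mean a function $v\in\mathcal L^\infty_{\rm loc}(\mathbb R_{\ge0},\mathbb R^{n+m})$ such that $Ex$ is locally Lipschitz and (DAE) holds almost everywhere. The values $(Ex)(0)$ of the solutions of the linearization form the *consistency space* $\mathcal X$. Our results are governed by the *defect*

$$\delta:=\begin{cases}\operatorname{rk}E-\dim\mathcal X&\text{if }\operatorname{rk}_{\mathbb R(s)}[sE-A,B]=l,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$

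The consistent initial values of the nonlinear system are not known in advance. We therefore prescribe the coordinates $z\in\mathbb R^k$, $k=\dim\mathcal X$, of a fixed projection of $Ex$ onto $\mathcal X$, and leave the rest of $(Ex)(0)$ free. For $S=S^\top\succ0$ and a compact neighbourhood $\mathcal W$ of the origin, the *optimal control problem* is

$$\boxed{\text{Minimize } J(v)=\int_0^\infty v(t)^\top Sv(t)\,\mathrm dt\quad\text{over all solutions with } z(0)=z^0,\ v(t)\in\mathcal W\text{ a.e.}}\tag{OCP}$$

Its infimum is denoted by $V(z^0)\in[0,\infty]$.

For ordinary differential equations (ODEs), a stabilizable linearization implies local exponential stabilizability, and $V(z^0)=(z^0)^\top Pz^0+o(\|z^0\|^2)$, where $P$ solves the algebraic Riccati equation [4]. This *linearization principle* underlies the standard construction of terminal costs in Model Predictive Control (MPC) [5]. Ilchmann, Leben, Witschel and Worthmann [1] solve the linear-quadratic problem for regular single-input DAEs by means of an input index $\omega$ and an augmented ODE; see [2, 3] for general linear DAEs. They propose to extend the theory to nonlinear DAEs whose linearization is stabilizable in a suitable sense, and they expect the ODE techniques to apply.

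We determine how far this is possible. For a stabilizable linearization with $k\ge1$, the answer has two parts.

- The principle holds for *all* nonlinearities if, and only if, $\delta\le1$ (Theorem 1). In the setting of [1], this says that the input index falls short of the rank of the nilpotent block by at most one.
- For any finite $\delta$, the principle holds for *generic* nonlinearities, provided that the input acts on $z$ (Theorem 2). The exceptional set lies in an algebraic hypersurface in a space of finite jets.

Linearization of DAEs has been investigated by many authors. McClamroch [6] stabilizes systems which reduce to an ODE on a manifold, and März [7] proves Lyapunov-type theorems for low index under structural conditions. Shcheglova and Petrenko [8, 9] admit arbitrary index under assumptions which provide a reduced form. MPC for regular nonlinear DAEs is treated in [10]. All these results impose hypotheses on the nonlinear system in a whole neighbourhood. Such hypotheses cannot be read off from $[E,A,B]$, and for $\delta\ge1$ a generic nonlinearity makes the ranks involved drop exactly at the equilibrium. As far as we know, neither the exact range of the principle nor its generic validity has been established before.

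Several ideas are borrowed. The invariant manifold for $\delta=1$ is close to the work of Beardmore and Laister [11] on singular equilibria with an index-two linearization, and we claim little novelty for this step. The obstruction for $\delta\ge2$ is a slow passage through a Hopf bifurcation, cf. Neishtadt [12]; the additional task is to make it resist every control. Theorem 2 draws on Gromov's observation that generic underdetermined linear differential equations can be solved by differentiation [13, Section 2.3.8]. It also uses the idea of linearizing along a well-chosen nontrivial trajectory, due to Coron and Sontag [14, 15], and the controllability matrix of Silverman and Meadows [16].

The paper is organized as follows. Section 2 provides a normal form, the precise formulation of the principle, and a quadratic counterexample. Sections 3 and 4 treat arbitrary and generic nonlinearities, respectively. Appendix A lists the classical results that we use, and Appendix B contains the longer proofs.

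**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_1$ is the first unit vector. Smooth means $\mathcal C^\infty$, and a smooth function is *flat* if its Taylor series at the origin is zero. Partial Jacobians are indicated by subscripts. Bounds on $\mathcal L^\infty_{\rm loc}$ functions hold almost everywhere.

## 2 Differential-algebraic systems

Transform the pencil $s[E,0]-[A,B]$ into Kronecker form [17] by constant invertible transformations of the equations and of $v$. If $\delta<\infty$, there are no overdetermined blocks. In the new coordinates $v=(z,w,y)$, the system (DAE) then reads

$$\dot z=\hat Az+\hat Bw+g_1(v),\qquad \tfrac{\mathrm d}{\mathrm dt}Ny=y+g_2(v).\tag{2}$$

The first equation collects the underdetermined blocks and the finite eigenvalues, and $w\in\mathbb R^{\hat m}$ is the free input. The matrix $N$ is nilpotent and in Jordan form. As $f$ varies with its linearization fixed, $g=(g_1,g_2)$ runs through all smooth maps with $g(v)=O(\|v\|^2)$ at the origin. A Jordan block of size $q+1$ contributes the equations

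$$0=y_0+\dots,\qquad \dot y_{i-1}=y_i+\dots\quad(i=1,\dots,q),\tag{3}$$

where the dots stand for components of $g_2$.

For $g=0$, every solution has $y=0$, while $z(0)$ is arbitrary. Hence $z$, which is a linear function of $Ex$, provides the coordinates announced in the introduction, and

$$\delta=\operatorname{rk}N.$$

The transformation is not unique. We fix one, and the results hold for every choice.

**Remark 1.** If $\delta=\infty$, there are also overdetermined blocks $0=y_1$, $\dot y_1=y_2$, …, $\dot y_{q-1}=y_q$, $\dot y_q=0$, which for $q=0$ read $0=0$. We count their variables as part of $y$. Add a flat function which is positive for $v\ne0$ to the last equation of one such block. Then $v=0$ is the only solution. ⋄

**Remark 2.** A regular linearization has $\delta=0$ if, and only if, $\mathcal X=\operatorname{im}E$, that is, if it is impulse controllable. For the single-input systems of [1], with $E=\operatorname{diag}(I_{n_J},N_0)$ in quasi-Weierstraß form, one has $k=n_J+\omega$ and therefore

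$$\delta=\operatorname{rk}N_0-\omega .$$

The pair $(\hat A,\hat B)$ is then feedback equivalent to the augmented system of [1]. In particular, $\operatorname{rk}\hat B\le1$, and $\hat B\neq0$ whenever $\omega\ge1$. ⋄

The following assumptions are in force throughout.

- **(A1)** $k\ge1$.
- **(A2)** The linearization is stabilizable, i.e. the pair $(\hat A,\hat B)$ is stabilizable.
- **(A3)** $S\succ0$, and $\mathcal W$ is a compact neighbourhood of the origin.

By (R1) in Appendix A, the unconstrained problem for the linearization has optimal value $(z^0)^\top Pz^0$ with $P\succ0$, attained by a linear feedback. We absorb this feedback into $w$. *From now on, $\hat A$ is Hurwitz, and the optimal solution of the linearization is $(\mathrm e^{\hat At}z^0,0,0)$.*

**Definition 1.** The *linearization principle holds for $f$* if, and only if, for every $\eta>0$ there exist $C,\sigma,\varepsilon_0>0$ such that each $z^0$ with $\|z^0\|\le\varepsilon_0$ admits a solution with $z(0)=z^0$ and

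$$\|v(t)\|\le C\|z^0\|\mathrm e^{-\sigma t},\qquad \|y(t)\|\le C\|z^0\|^2,\qquad J(v)\le (z^0)^\top Pz^0+\eta\|z^0\|^2 .\tag{4}$$

The second estimate implies that $(Ex)(0)$ agrees with the prescribed point of $\mathcal X$ up to a quadratic error. The lower bound matching the third estimate is always true.

**Lemma 1.** *Let $\delta<\infty$, and let $v_j$ be solutions with values in $\mathcal W$ such that $0<\varepsilon_j:=\|z_j(0)\|\to0$ and $z_j(0)/\varepsilon_j\to\zeta$. Then $\liminf J(v_j)/\varepsilon_j^2\ge\zeta^\top P\zeta$. If $J(v_j)/\varepsilon_j^2\to\zeta^\top P\zeta$, then $v_j/\varepsilon_j\to(\mathrm e^{\hat At}\zeta,0,0)$ in $\mathcal L^2(\mathbb R_{\ge0})$.*

*Proof.* The functional $J$ is the square of a Hilbert norm on $\mathcal L^2$. Consider any subsequence along which $v_j/\varepsilon_j$ is bounded and converges weakly, say to $\bar v=(\bar z,\bar w,\bar y)$. Since $\|g(v)\|\le C\|v\|^2$ on $\mathcal W$, we have $g(v_j)/\varepsilon_j\to0$ in $\mathcal L^1$. Hence $N\dot{\bar y}=\bar y$ in the sense of distributions, so $\bar y=0$. The integrated first equation of (2) gives $\dot{\bar z}=\hat A\bar z+\hat B\bar w$ with $\bar z(0)=\zeta$.

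Thus $J(\bar v)\ge\zeta^\top P\zeta$, with equality only for the optimal solution. Weak lower semicontinuity yields the first claim. In the second case, the weak limit is identified and the norms converge, so the convergence is strong. ∎

Consequently, the linearization principle implies

$$V(z^0)=(z^0)^\top Pz^0+o(\|z^0\|^2)\qquad\text{as }z^0\to0.\tag{5}$$

The principle already fails for a quadratic system of index two.

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$, let $\lambda=-1+\mathrm i$, and consider

$$\dot z=\lambda z,\qquad \dot y_0=y_1,\qquad 0=y_0-zy_1-z^2\tag{6}$$

in $\mathbb C^3$. The linearization is regular with $\delta=2$, and all its solutions decay like $\mathrm e^{-t}$. We show that *zero is the only bounded solution of* (6).

If $z(0)=0$, then all variables vanish. Otherwise, put $\Theta(t)=\exp(1/(\lambda z(t)))$. Then $\frac{\mathrm d}{\mathrm dt}(y_0\Theta)=-z\Theta$. Let $t_j=t_0+2\pi j$ be the times at which $\lambda z$ is real and negative, so that $\Theta(t_j)\to0$. On $[t_j,t_{j+1}]$, the curve $z$ winds once around the origin. Closing it by a radial segment, whose contribution tends to zero, the residue theorem gives

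$$\bigl[y_0\Theta\bigr]_{t_j}^{t_{j+1}}=-\frac1\lambda\int_{z([t_j,t_{j+1}])}\mathrm e^{1/(\lambda\zeta)}\,\mathrm d\zeta\ \longrightarrow\ -\frac{2\pi\mathrm i}{\lambda^2}\neq0 .$$

Hence $y_0$ is unbounded. ⋄

## 3 Optimal control for arbitrary nonlinearities

We can now characterize the linear systems for which the principle is always valid.

**Theorem 1.** *Suppose (A1)–(A3) hold, and let $f$ range over all smooth maps with the given linearization. The following are equivalent:*

1. *$\delta\le1$.*
2. *The linearization principle holds for every $f$.*
3. *The expansion (5) holds for every $f$.*

*If $\operatorname{rk}\hat B<k$, these are also equivalent to:*

4. *For every $f$, each sufficiently small $z^0$ admits a solution with $z(0)=z^0$ and $z(t)\to0$.*

*More precisely, if $\delta\ge2$, then (5) fails for some flat nonlinearity. If in addition $\operatorname{rk}\hat B<k$, then there exist a flat nonlinearity and $c\in\mathbb R^k\setminus\{0\}$ such that no solution with $c^\top z(0)>0$ satisfies $z(t)\to0$.*

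The proof is given in Appendix B. For $2\le\delta<\infty$, the nonlinearity turns two of the hidden constraints into a fast oscillator. This oscillator forces $c^\top z$ to turn back inside each of infinitely many intervals, whatever the control.

By Remark 2, condition 1 reads $\omega\ge\operatorname{rk}N_0-1$ for the systems of [1], and all four statements are equivalent as soon as $n_J+\omega\ge2$.

The positive part of Theorem 1 holds in a stronger form.

**Proposition 1.** *Let $\delta\le1$ and $2\le q<\infty$. There exists a $\mathcal C^q$ map $Y(z)=O(\|z\|^2)$, defined near $0\in\mathbb R^k$, such that $v=(z,0,Y(z))$ solves (2) whenever $z(0)$ is small and $\dot z=\hat Az+g_1(z,0,Y(z))$. For every $\eta>0$, the sufficiently small solutions of this form satisfy*

$$\tfrac{\mathrm d}{\mathrm dt}(1+\eta)z^\top Pz\le-v^\top Sv.\tag{7}$$

*In particular, the linearization principle holds.*

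*Proof.* Set $w=0$. If $\delta=0$, then $N=0$, and $Y$ is given by the implicit function theorem.

If $\delta=1$, exactly one component $y_0$ of $y$ is differentiated in (2). Replace $\dot y_0$ by an independent scalar variable $p$. The implicit function theorem solves the second equation of (2) as $y=\mathcal Y(z,p)$. By (3), its component $y_0=G(z,p)$ vanishes to second order at the origin. With $Z(z,p)=\hat Az+g_1(z,0,\mathcal Y(z,p))$, the system becomes

$$\dot z=Z(z,p),\qquad \tfrac{\mathrm d}{\mathrm dt}G(z,p)=p .$$

The auxiliary vector field $(G_pZ,\ p-G_zZ)$ on $\mathbb R^k\times\mathbb R$ has the Jacobian $\operatorname{diag}(0,1)$ at the origin. By (R2), it has a $\mathcal C^q$ centre manifold $p=\pi(z)=O(\|z\|^2)$. Its invariance means that

$$\pi=G_zZ+G_p\,D\pi\,Z .$$

The right-hand side is the derivative of $G(z,\pi(z))$ along $\dot z=Z(z,\pi(z))$. Hence $Y(z)=\mathcal Y(z,\pi(z))$ has the required property.

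In both cases, $\dot z=\hat Az+O(\|z\|^2)$. Optimality of $w=0$ for the linearization then gives $\frac{\mathrm d}{\mathrm dt}z^\top Pz=-v^\top Sv+O(\|z\|^3)$. This yields (7), and (7) yields (4). ∎

**Remark 3.** Proposition 1 provides terminal ingredients of the kind used in [2, 5]. For small $\alpha>0$, the set $\{(z,NY(z)) : z^\top Pz\le\alpha\}$ is controlled invariant within the constraints. On it, the terminal cost $(1+\eta)z^\top Pz$ satisfies the decrease condition (7). ⋄

## 4 Optimal control for generic nonlinearities

The nonlinearities in the negative part of Theorem 1 are flat. A typical nonlinearity behaves differently: away from the equilibrium, it lets the input act on the variables $y$, which the linearization cannot influence. This restores the principle.

**Theorem 2.** *Suppose (A1)–(A3) hold, $\delta<\infty$ and $\hat B\neq0$. Then there exist an integer $\nu_0$ and a nonzero real polynomial $\mathfrak p$ in the Taylor coefficients of $f$ at the origin of orders $2,\dots,\nu_0$ with the following property. For every smooth $f$ with the given linearization and $\mathfrak p(f)\neq0$, the linearization principle and the expansion (5) hold.*

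The polynomial depends only on the linearization, on $S$, and on the coordinates chosen in Section 2. For $\delta\le1$ we may take $\mathfrak p=1$. For $\delta\ge2$, the theorem follows from Propositions 2 and 3 below, which need some preparation.

We first construct formal solutions. Treat $z,w,w^{(1)},w^{(2)},\dots$ as indeterminates, with $w^{(0)}=w$.

**Lemma 2.** *Let $\delta<\infty$. There is a unique formal series $Y=Y_2+Y_3+\cdots$, with $Y_j$ a homogeneous polynomial of degree $j$ in finitely many of these indeterminates, such that*

$$N\mathcal DY=Y+g_2(z,w,Y),\qquad \mathcal D=\bigl(\hat Az+\hat Bw+g_1(z,w,Y)\bigr)\cdot\partial_z+\sum_{i\ge0}w^{(i+1)}\cdot\partial_{w^{(i)}} .$$

*The coefficients of $Y_j$ are polynomials in the Taylor coefficients of $g$ of order at most $j$.*

*Proof.* Let $\mathcal D_0$ be the operator $\mathcal D$ for $g=0$. Comparing terms of degree $j$ expresses $(N\mathcal D_0-I)Y_j$ by $g$ and $Y_2,\dots,Y_{j-1}$. The operator $N\mathcal D_0-I$ has the inverse $-\sum_iN^i\mathcal D_0^i$, and this sum is finite. ∎

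For $\nu\ge2$, a smooth input $w$ and an initial value $z(0)$, the *approximate solution of order $\nu$* is the curve $v=(z,w,y)$ defined by

$$y=(Y_2+\dots+Y_\nu)(z,w,\dot w,\dots),\qquad \dot z=\hat Az+\hat Bw+g_1(v).\tag{8}$$

Its residual in (2) is a smooth function of $z$ and finitely many derivatives of $w$, and this function vanishes to order $\nu+1$ at the origin.

Now let $2\le\delta<\infty$ and $\hat B\ne0$. The variables belonging to Jordan blocks of size one can be eliminated by the implicit function theorem, and they are of second order in the remaining variables. The Taylor coefficients of the reduced nonlinearity are polynomials in those of $g$, and every reduced nonlinearity occurs. We may therefore assume that $N$ consists of $d\ge1$ blocks, all of size at least two.

Let $p\in\mathbb R^d$ collect the last variables $y_q$ of the blocks (3). Let $\xi\in\mathbb R^r$, $r=k+\delta$, collect $z$ and the other components of $y$, and put $a=(w,p)$. Then (2) takes the semi-explicit form

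$$\dot\xi=F(\xi,a),\qquad0=H(\xi,a)\in\mathbb R^d,\qquad\text{with }H_a(0)=0.\tag{9}$$

Let $\Gamma(z,w)\in\mathbb R^{d\times(\hat m+d)}$ be the linear part of $H_a$ restricted to $y=0$. It depends only on the quadratic terms of $g$. Let $\mathcal R\neq\{0\}$ be the reachable space of $(\hat A,\hat B)$, and fix $z^\dagger\in\mathcal R\setminus\{0\}$.

Along a smooth curve $v(t)$, put $\mu=\det H_p$. Where $\mu\ne0$, define

$$\mathcal A=F_\xi-F_pH_p^{-1}H_\xi,\qquad b_0=(F_w-F_pH_p^{-1}H_w)e_1,\qquad b_{j+1}=\mathcal Ab_j-\dot b_j .\tag{10}$$

By induction, $\mu^{j+1}b_j$ is a polynomial in the entries of $DF(v(t))$, $DH(v(t))$ and their time derivatives. Hence

$$\Delta[v]:=\mu\,\det\bigl[\mu b_0,\ \mu^2b_1,\ \dots,\ \mu^rb_{r-1}\bigr]$$

extends to a smooth function of $v,\dot v,\dots,v^{(r-1)}$.

For a smooth input $w$, let $v_\theta$ be the approximate solution of order $\nu\ge j$ with $z(0)=0$ and input $\theta w$. Denote by $\Delta_j(w,t)$ the coefficient of $\theta^j$ in the Taylor expansion of $\Delta[v_\theta](t)$ at $\theta=0$. It does not depend on $\nu$. Solving (8) order by order in $\theta$ shows that it is a polynomial in the Taylor coefficients of $g$ of order at most $j+1$. Note that $\Delta_0=0$.

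Our nondegeneracy conditions are the following.

- **(G1)** $\alpha\Gamma(0,e_1)+\beta\Gamma(z^\dagger,0)$ has rank $d$ for all $(\alpha,\beta)\in\mathbb C^2\setminus\{0\}$.
- **(G2)** There exist integers $j^\flat,j^\sharp$ and smooth inputs $w^\flat,w^\sharp$, with $w^\sharp=0$ near $t=0$, such that $\Delta_{j^\flat}(w^\flat,0)\ne0$ and $\Delta_{j^\sharp}(w^\sharp,1)\ne0$.

Condition (G1) allows a trajectory to avoid the points where $H_a$ loses rank. Condition (G2) makes the variational equation controllable at sufficiently many times.

**Proposition 2.** *If (G1) and (G2) hold, then so does the linearization principle.*

**Proposition 3.** *There is a nonzero polynomial in finitely many Taylor coefficients of $g$ such that (G1) and (G2) hold wherever it does not vanish.*

Both are proved in Appendix B. So is the next result, which shows that Theorem 2 does not extend to systems without input.

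**Proposition 4.** *Let $f$ have the same linearization as (6), and let its quadratic part be sufficiently close to that of (6). Then the linearization principle fails for some smooth map with the same Taylor series as $f$.*

## 5 Conclusions and Outlook

Under (A1)–(A3), the linear-quadratic theory describes all nonlinear DAEs with a given linearization exactly when the defect is at most one. In that case it also yields terminal ingredients for MPC. For larger finite defect, the linearization alone no longer suffices. If $\hat B\ne0$, however, the principle is restored by a generic condition on a finite jet.

Three questions remain open. First, in the fully actuated case $\operatorname{rk}\hat B=k$ with $2\le\delta<\infty$, we have shown that (5) can fail, but not that convergence to the origin can be prevented. Second, we do not know whether the polynomial in Theorem 2 can be chosen to involve only the quadratic terms. Third, the controls in Theorem 2 are open loop, and their realization by a feedback or by an MPC scheme has not been addressed.

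## Appendix A: Classical results

**(R1)** [18] For a stabilizable linear ODE and a positive definite quadratic stage cost, the infinite-horizon problem has a unique optimal solution. It is given by a linear feedback with Hurwitz closed-loop matrix, and the optimal value is a positive definite quadratic form.

**(R2)** [19] Let a smooth vector field on $\mathbb R^k\times\mathbb R$ vanish at the origin with Jacobian $\operatorname{diag}(0,\pm1)$. For each finite $q\ge2$, it is tangent near the origin to the graph of a $\mathcal C^q$ function $\pi$ with $\pi(0)=0$ and $D\pi(0)=0$.

**(R3)** [20] If $j\ge1$ and a real function satisfies $|h^{(j)}|\ge c>0$ on an interval, then the subset on which $|h|\le\beta$ has measure at most $C_j(\beta/c)^{1/j}$.

**(R4)** A real analytic set is a countable union of analytic submanifolds. A bounded complex affine algebraic set is finite. The projection to $\mathbb C^q$ of an algebraic subset of $\mathbb C^q\times\mathbb{CP}^1$ is algebraic. Every formal power series is the Taylor series of a smooth function (Borel's theorem).

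## Appendix B: Proofs

### Proof of Theorem 1

By Proposition 1 and Lemma 1, statement 1 implies all the others. For $\delta=\infty$, the other statements fail by Remark 1. So let $2\le\delta<\infty$. Since statement 2 implies statement 3, it remains to prove the last two assertions of the theorem.

Fix $c\in\mathbb R^k\setminus\{0\}$, with $c^\top\hat B=0$ if $\operatorname{rk}\hat B<k$, and put $s=c^\top z$.

*Step 1: The nonlinearity.* Choose smooth functions $\kappa_0,\vartheta_0,\gamma_0$ on $[0,1]$ such that

- $\kappa_0>0$ on $(0,1)$, $\kappa_0=1$ on $[\frac27,\frac57]$, and $\kappa_0$ vanishes to infinite order at $0$ and $1$;
- $\vartheta_0=-2$ on $[0,\frac17]$ and $\vartheta_0=2$ on $[\frac27,1]$;
- $\gamma_0>0$ on $(\frac37,\frac47)$ and $\gamma_0=0$ elsewhere.

With $L_j=1/(j(j+1))$, define the *tiles*

$$I_{j,i}=\tfrac1{j+1}+L_j\bigl[\tfrac1{i+1},\tfrac1i\bigr],\qquad i,j\ge1 .$$

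They have lengths $L_jL_i$ and disjoint interiors, and they cover $(0,1]$ up to a countable set.

On a tile $I$, use the increasing affine coordinate with range $[0,1]$ to define $\kappa=c_I\kappa_0$, $\gamma=c_I\gamma_0$ and $\vartheta=\vartheta_0$. Off the tiles, set all three functions to zero. Choose the constants $c_I>0$ so small that the sums over the tiles which define $\kappa$, $\vartheta\kappa$ and $\gamma$ converge in every $\mathcal C^q$ norm. These three functions of $s$ are then smooth and flat.

Since $\operatorname{rk}N\ge2$, one of the following two cases occurs. If $N$ has a block $(y_0,y_1,y_2,\dots)$ of size at least three, replace its equation $0=y_0$ by

$$0=y_0+\vartheta\kappa\,y_1+\kappa^2y_2-\gamma,$$

and put $\varphi=y_0$, $\psi=\kappa y_1$. Otherwise, $N$ has two blocks $(y_0,y_1)$ and $(\tilde y_0,\tilde y_1)$. Replace their algebraic equations by

$$0=y_0+\vartheta\kappa\,y_1+\kappa\tilde y_1-\gamma,\qquad0=\tilde y_0-\kappa y_1,$$

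and put $\varphi=y_0$, $\psi=\tilde y_0$. All other equations remain linear. In particular, $g_1=0$, and $g$ is flat.

Along any solution, $s$, $\varphi$ and $\psi$ are locally Lipschitz and satisfy

$$\kappa\dot\varphi=\psi,\qquad\kappa\dot\psi=-\varphi-\tilde\vartheta\psi+\gamma .\tag{11}$$

Here $\tilde\vartheta=\vartheta-\kappa'(s)\dot s$ in the first case, and $\tilde\vartheta=\vartheta$ in the second.

*Step 2: Every crossing contains a return.* A *crossing* of a tile $I=[\alpha,\beta]$ is a time interval $[t_1,t_2]$ with $s(t_1)=\beta$, $s(t_2)=\alpha$ and $\alpha<s<\beta$ in between. We claim that $s$ increases by at least $|I|/7$ over some subinterval of any crossing.

By (11), $|\varphi|+|\psi|\le C(\kappa+\gamma)$ almost everywhere on $[t_1,t_2]$, and hence everywhere by continuity. So $(\varphi,\psi)$ vanishes at $t_1$ and at $t_2$. Where $\gamma=0$, we have

$$\kappa\,\tfrac{\mathrm d}{\mathrm dt}(\varphi^2+\psi^2)=-2\tilde\vartheta\psi^2 .$$

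Since $\kappa'(\alpha)=\kappa'(\beta)=0$ and $\dot s$ is bounded, $\tilde\vartheta$ is positive near $t_1$ and negative near $t_2$. Thus $(\varphi,\psi)$ vanishes near both ends of the crossing.

Let $t_3$ and $t_4$ be the first and last times in the crossing at which $s$ lies in the closed middle seventh of $I$. On $(t_1,t_2)$, the system (11) is a linear ODE with locally bounded coefficients, and it is homogeneous outside $[t_3,t_4]$. Therefore $(\varphi,\psi)$ vanishes at $t_3$ and at $t_4$.

Suppose that $s$ stays in the middle three sevenths of $I$ on $[t_3,t_4]$. There $\kappa$ is constant and $\tilde\vartheta=2$, so $(1+\kappa\frac{\mathrm d}{\mathrm dt})^2\varphi=\gamma$. It follows that

$$\varphi(t_4)=\kappa^{-2}\int_{t_3}^{t_4}(t_4-t)\,\mathrm e^{-(t_4-t)/\kappa}\,\gamma(s(t))\,\mathrm dt>0,$$

a contradiction. So, in the affine coordinate, $s$ either rises from $\frac47$ to $\frac57$, or falls to $\frac27$ and then rises to $\frac37$. This proves the claim.

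*Step 3: The expansion (5) fails.* Choose a unit vector $\zeta$ with $c^\top\zeta>0$. The function $\bar s(t)=c^\top\mathrm e^{\hat At}\zeta$ tends to zero, so $\bar s>0$ and $\dot{\bar s}<0$ on some interval $[T_1,T_2]$ with $T_1<T_2$.

Suppose (5) holds. Then there are $\varepsilon_j\to0$ and solutions $v_j$ with values in $\mathcal W$ such that $z_j(0)=\varepsilon_j\zeta$ and $J(v_j)/\varepsilon_j^2\to\zeta^\top P\zeta$. By Lemma 1 and $g_1=0$, we have $\dot s_j/\varepsilon_j\to\dot{\bar s}$ in $\mathcal L^2$, and $s_j/\varepsilon_j\to\bar s$ uniformly on $[0,T_2]$. In particular,

$$\int_{T_1}^{T_2}\max(\dot s_j,0)\,\mathrm dt=o(\varepsilon_j).$$

On the other hand, every tile contained in $[s_j(T_2),s_j(T_1)]$ is crossed during $[T_1,T_2]$, and crossings of different tiles have disjoint interiors. At most two further tiles overlap this range, and their lengths are $O(\varepsilon_j^2)$. By Step 2, the integral is at least $\frac17\varepsilon_j(\bar s(T_1)-\bar s(T_2))-o(\varepsilon_j)$. This is a contradiction.

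*Step 4: Convergence fails if $c^\top\hat B=0$.* In this case $\dot s=c^\top\hat Az$ is locally Lipschitz. Suppose that $s(0)>0$ and $s(t)\to0$. Then, for some $j$, all tiles $I_{j,i}$, $i\ge1$, are crossed within one compact time interval. Let $\Lambda>0$ be a Lipschitz constant of $\dot s$ on this interval.

By Step 2, $\dot s$ has a zero in each crossing $[t_1,t_2]$. Hence $L_jL_i\le\Lambda(t_2-t_1)^2$. The total duration of the crossings is therefore at least $\sum_i(L_jL_i/\Lambda)^{1/2}=\infty$, a contradiction. ∎

### Proof of Proposition 2

We construct an approximate solution along which the variational equation can be solved with a loss of a fixed power of the amplitude. An approximation of sufficiently high order can then be corrected to an exact solution.

Let $\Sigma=\{(z,w):\operatorname{rk}\Gamma(z,w)<d\}$, a real algebraic cone, and let $\Pi$ be the plane spanned by $(0,e_1)$ and $(z^\dagger,0)$. Then

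$$\Sigma\text{ meets every translate of }\Pi\text{ in a finite set.}\tag{12}$$

Otherwise, by (R4), the complex points of this translate at which $\Gamma$ loses rank would form an unbounded set. Normalizing and passing to a limit would contradict (G1).

The vector $z_\sigma=-(\sigma I+\hat A)^{-1}\hat Be_1$ is rational in $\sigma$ and tends to zero as $\sigma\to\infty$. Since $(0,e_1)\notin\Sigma$, we have $(z_\sigma,e_1)\notin\Sigma$ for all but finitely many $\sigma$. Fix such a $\sigma>0$ for which $\hat A+3\sigma I$ is Hurwitz. Fix $\eta\in(0,1)$, let $z^0\neq0$, and put

$$\varepsilon=\|z^0\|,\qquad\rho(t)=\varepsilon\mathrm e^{-\sigma t}.$$

The order $\nu$ is chosen in Step 5. Constants may depend on $f$, $\eta$ and $\nu$, but not on $z^0$ or $t$. Throughout, $\varepsilon$ is sufficiently small in terms of $f$, $\eta$ and $\nu$.

*Step 1: A reference trajectory which avoids $\Sigma$.* We show that $\dot{\bar z}=\hat A\bar z+\hat B\bar w$, $\bar z(0)=z^0$, has a smooth solution such that, on $\mathbb R_{\ge0}$,

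$$\|\bar w\|\le\eta\rho,\qquad\|\bar w^{(j)}\|\le C_j\rho,\qquad\Gamma(\bar z,\bar w)\Gamma(\bar z,\bar w)^\top\succeq c\rho^2I\tag{13}$$

with $c>0$. By homogeneity, we may take $\varepsilon=1$ in this step. Consider the inputs

$$\bar w(t)=\tfrac\eta2\mathrm e^{-\sigma t}e_1+\mathrm e^{-2\sigma t}Q(t),$$

where $Q$ is a vector polynomial. If $\|Q(t)\|\le\frac\eta2\mathrm e^{\sigma t/2}$ for all $t\ge0$, then $\|\bar w\|\le\eta\rho$, and $\mathrm e^{\sigma t}(\bar z,\bar w)(t)\to\frac\eta2(z_\sigma,e_1)$ uniformly in $z^0$ and $Q$. So the last estimate in (13) holds for $t\ge T$, with $T>0$ independent of $z^0$ and $Q$.

Now fix $z^0$. For $t>0$, the contribution of $Q$ to $(\bar z(t),\bar w(t))$ is a linear map from the polynomials onto $\mathcal R\times\mathbb R^{\hat m}$, by the Weierstraß approximation theorem. At $t=T$, it is already onto on the space $\mathcal P$ of polynomials of some bounded degree. By analyticity, the same holds for all but finitely many $t\in[0,T]$. After raising the degree, it holds for all $t\in(0,T]$.

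Since $\Pi\subseteq\mathcal R\times\mathbb R^{\hat m}$, it follows from (12) that, for each $t\in(0,T]$, the algebraic set $\{Q\in\mathcal P:(\bar z,\bar w)(t)\in\Sigma\}$ has codimension at least two. The analytic set of all such pairs $(t,Q)$ thus has dimension less than $\dim\mathcal P$. By (R4), its projection to $\mathcal P$ is a null set. For $t=0$, the corresponding $Q$ form a proper algebraic subset, again by (12).

Hence there are arbitrarily small $Q\in\mathcal P$ for which $(\bar z,\bar w)$ avoids $\Sigma$ on $[0,T]$. The same $Q$ works, with a common constant $c$, for all nearby $z^0$. Compactness of the unit sphere gives (13) with uniform constants.

*Step 2: Approximate solutions.* Let $w$ be a smooth input with $\|(w-\bar w)^{(j)}\|\le C_j\rho^2$ for all $j\ge0$. Let $v$ be the approximate solution (8) of order $\nu$ with $z(0)=z^0$.

As long as $\|z-\bar z\|\le\rho$, we have $g_1(v)=O(\rho^2)$, and variation of constants gives $z-\bar z=O(\rho^2)$. For small $\varepsilon$, the curve $v$ therefore exists on $\mathbb R_{\ge0}$. Using (8), we obtain

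$$v=(\bar z,\bar w,0)+O(\rho^2),\qquad v^{(j)}=O(\rho),\qquad(\dot\xi-F(\xi,a),\,H(\xi,a))=O(\rho^{\nu+1}).\tag{14}$$

In particular, $H_a(v)=\Gamma(\bar z,\bar w)+O(\rho^2)$. By (13), $H_a(v)$ has full row rank, and its Moore–Penrose inverse satisfies

$$\|H_a(v)^+\|\le C/\rho .\tag{15}$$

*Step 3: A lower bound for $\Delta$ on a grid.* Define $t_0=0$ and $t_{n+1}=t_n+\rho(t_n)$. Then $t_n\to\infty$, and

$$\sum_n\rho(t_n)^2\le C\int_0^\infty\rho(t)\,\mathrm dt=O(\varepsilon).\tag{16}$$

Let $K=\max(j^\flat,j^\sharp)$ and $\nu\ge K$. We show that the input in Step 2 can be chosen such that

$$|\Delta[v](t_n)|\ge\rho(t_n)^{4K}\qquad\text{for all }n\ge0.\tag{17}$$

We may assume that $w^\flat$ and $w^\sharp$ have bounded support. Extend $w^\sharp$ by zero to negative times.

The function $\tau\mapsto\Delta_{j^\sharp}(w^\sharp(\cdot/\tau),\tau)$ is analytic on $(0,\infty)$. Indeed, after rescaling time to $[0,1]$, the Taylor coefficients of $z$ with respect to $\theta$ are obtained by successively solving linear ODEs whose data are analytic in $\tau$. By (G2), this function is nonzero at $\tau=1$, and hence also for arbitrarily small $\tau$. By continuity in $t$, we can fix $\tau,\tau'>0$ such that

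$$\Delta_{j^\flat}(w^\flat,t)\ne0\ \text{ on }[0,\tau],\qquad\Delta_{j^\sharp}(w^\sharp(\cdot/\tau),t)\ne0\ \text{ on }[\tau,\tau+\tau'].$$

Put $s_0=0$, $\phi_0=w^\flat$, $j_0=j^\flat$ and $U_0=[0,\tau]$. For $i\ge1$, put

$$s_i=(i-1)\tau',\qquad\phi_i(t)=w^\sharp\bigl((t-s_i)/\tau\bigr),\qquad j_i=j^\sharp,\qquad U_i=s_i+[\tau,\tau+\tau'] .$$

The intervals $U_i$ cover $\mathbb R_{\ge0}$. Let $\theta_i$ be independent random variables, uniformly distributed on $[0,\rho(s_i)^2]$, and set

$$w=\bar w+\sum_{i\ge0}\theta_i\phi_i .$$

The supports of the $\phi_i$ have bounded lengths and bounded overlap. So every realization satisfies the hypothesis of Step 2 with the same constants.

Let $t\in U_i$, and fix all random variables except $\theta_i$. The value $z(s_i)$ is $O(\varepsilon)$ and does not depend on $\theta_i$. The length of $[s_i,t]$ is bounded independently of $i$, and on this interval each derivative of $w-\theta_i\phi_i$ is $O(\varepsilon)$. Time invariance and smooth dependence of (8) on its data yield

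$$\partial_{\theta_i}^{\,j_i}\Delta[v](t)=j_i!\,\Delta_{j_i}\bigl(\phi_i(s_i+\cdot),\,t-s_i\bigr)+O(\varepsilon).$$

The right-hand side is bounded away from zero, uniformly in $i$, $t$ and the random variables.

By (R3), the set of $\theta_i$ with $|\Delta[v](t)|<\rho(t)^{4K}$ has measure $O(\rho(t)^4)$. Since $\rho(s_i)\ge\rho(t)$, this event has probability $O(\rho(t)^2)$. By (16), the probability that (17) fails for some $n$ is $O(\varepsilon)$, and so less than one. Fix a realization which satisfies (17).

*Step 4: The variational equation.* Fix $n$. In this step and the next, write $I=[t_n,t_{n+1}]$ and $\varrho=\rho(t_n)=|I|$. Let $\mathcal U$ be the Banach space of pairs $(\tilde\xi,\tilde a)\in\mathcal W^{1,\infty}(I)\times\mathcal L^\infty(I)$ for which $\tilde\xi$ vanishes at both ends of $I$. For $h=(h_1,h_2)\in\mathcal L^\infty(I)$, consider

$$\dot{\tilde\xi}-F_\xi\tilde\xi-F_a\tilde a=h_1,\qquad H_\xi\tilde\xi+H_a\tilde a=h_2,\tag{18}$$

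with coefficients evaluated along $v$. We construct a linear solution operator $R:\mathcal L^\infty(I)\to\mathcal U$ such that

$$\|R\|\le C\varrho^{-M},\qquad\text{where the integer }M\ge1\text{ depends only on }r\text{ and }K.\tag{19}$$

First, put $\tilde a=H_a^+(h_2-H_\xi\tilde\xi)$, and solve the resulting ODE backwards from $\tilde\xi(t_{n+1})=0$. By (15), its coefficients are $O(1/\varrho)$ on an interval of length $\varrho$. Gronwall's inequality gives a solution of (18) of norm $O(\|h\|_\infty/\varrho)$. It remains to subtract a solution of the homogeneous system which has the same value at $t_n$ and vanishes at $t_{n+1}$.

By (14), the time derivative of $\Delta[v]$ is bounded. So (17) gives $|\Delta[v]|\ge\frac12\varrho^{4K}$ on $I'=[t_n,t_n+\varrho^{4K+1}]$, and hence $|\mu|\ge c\varrho^{4K}$ there. The entries of $H_p^{-1}$, $\mathcal A$, $b_j$ and $[b_0,\dots,b_{r-1}]^{-1}$ are quotients of functions with bounded derivatives by powers of $\Delta[v]$. On $I'$, each of their derivatives is therefore bounded by a constant times a power of $\varrho^{-1}$. The exponent depends only on $r$, $K$ and the order of the derivative.

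On $I'$, we seek $\tilde a=(\alpha e_1,\tilde p)$ with scalar $\alpha$ and $\tilde p=-H_p^{-1}(H_\xi\tilde\xi+\alpha H_we_1)$. The homogeneous system then becomes

$$\mathcal L\tilde\xi=\alpha b_0,\qquad\mathcal L=\tfrac{\mathrm d}{\mathrm dt}-\mathcal A .$$

Let $\xi^*$ solve $\mathcal L\xi^*=0$ with the required value at $t_n$. Since $\|\mathcal A\|\,|I'|=O(\varrho)$, we have $\|\xi^*\|\le C\|\xi^*(t_n)\|$ on $I'$. Let $\chi$ be a fixed smooth cutoff, rescaled to $I'$, which equals one near the left end and zero near the right end. Then

$$\mathcal L(\chi\xi^*)=\dot\chi\,\xi^*=\sum_{j=0}^{r-1}\alpha_jb_j$$

with scalar functions $\alpha_j$ supported in the interior of $I'$.

By (10), $\mathcal L(\beta b_{j-1})=\dot\beta b_{j-1}-\beta b_j$ for every scalar function $\beta$. Adding $\alpha_{r-1}b_{r-2}$ to $\chi\xi^*$ thus removes the term with $b_{r-1}$ from the sum, and otherwise changes only the coefficient of $b_{r-2}$. After $r-1$ such operations, only a multiple of $b_0$ remains, and the values near the ends of $I'$ are unchanged.

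Extend the resulting pair by zero to $I$. The construction is linear, and the number of products and differentiations in it depends only on $r$. This proves (19).

*Step 5: Correction to an exact solution.* Since $M$ does not depend on $\nu$, we may choose $\nu=\max(K,2M+1)$. Define $\Phi:\mathcal U\to\mathcal L^\infty(I)$ by

$$\Phi(\tilde\xi,\tilde a)=\Bigl(\dot\xi+\dot{\tilde\xi}-F(\xi+\tilde\xi,a+\tilde a),\ H(\xi+\tilde\xi,a+\tilde a)\Bigr).$$

By (14), $\|\Phi(0)\|\le C\varrho^{\nu+1}$. The operator $R$ is a right inverse of $D\Phi(0)$, and $D\Phi$ is Lipschitz on the unit ball with a constant independent of $n$.

On the ball $\|h\|_\infty\le2\|\Phi(0)\|$, the map $h\mapsto h-\Phi(Rh)$ therefore has a Lipschitz constant of at most $C\varrho^{\nu+1-2M}\le\frac12$. It maps this ball into itself and so has a fixed point $h$. The correction $Rh$ is a zero of $\Phi$, and its norm is $O(\varrho^{\nu+1-M})=O(\varrho^2)$.

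Carry this out for every $n$. The corrections of $\xi$ vanish at all grid points, so the pieces join to a solution $v^*$ of (9) on $\mathbb R_{\ge0}$ with $z^*(0)=z^0$ and

$$v^*=(\bar z,\bar w,0)+O(\rho^2).$$

This gives the first two estimates in (4). By (13), the curve $(\bar z,\bar w,0)$ differs from the optimal solution of the linearization by at most $C_0\eta\rho$, where $C_0$ is independent of $\eta$. Consequently,

$$J(v^*)\le(z^0)^\top Pz^0+C_1\eta\varepsilon^2+O(\varepsilon^3)$$

with $C_1$ independent of $\eta$. As $\eta$ was arbitrary, the proof is complete. ∎

### Proof of Proposition 3

*Step 1: Condition (G1).* By (R4), the pairs of complex matrices for which the rank condition fails form an algebraic set. It suffices to exhibit one real nonlinearity outside this set. Some polynomial then vanishes on the set but not at this example, and we take its real or imaginary part.

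Choose $c$ with $c^\top z^\dagger=1$, and let $w_1$ denote the first component of $w$. Take the quadratic parts of the components of $H$ to be

$$\tfrac12w_1^2+(c^\top z)\,p_1\qquad\text{and}\qquad w_1p_{i-1}+(c^\top z)\,p_i\quad(i=2,\dots,d).$$

The columns of $\alpha\Gamma(0,e_1)+\beta\Gamma(z^\dagger,0)$ belonging to $w_1,p_1,\dots,p_d$ form the matrix $\alpha[I_d,0]+\beta[0,I_d]$. It has rank $d$ for all $(\alpha,\beta)\ne0$.

*Step 2: Condition (G2).* Fix smooth inputs with $w^\flat(t)=\mathrm e^te_1$ near $t=0$, $w^\sharp(t)=\mathrm e^{t-1}e_1$ near $t=1$, and $w^\sharp=0$ near $t=0$. The numbers $\Delta_j(w^\flat,0)$ and $\Delta_j(w^\sharp,1)$ are polynomials in the Taylor coefficients of $g$. So it again suffices to find one nonlinearity and one $j$ for which both are nonzero.

Let the nonlinear part of $H$ be $w_1p$. Let that of $F$ be a polynomial $h(w_1)=\sum_{j\ge2}h_jw_1^j$, with coefficients $h_j\in\mathbb R^r$ to be chosen. The matrices $F_\xi$, $F_p$ and $H_\xi$ are then constant. With $b_*=F_w(0)e_1$, we have

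$$\mu=w_1^d,\qquad\mathcal A=F_\xi-w_1^{-1}F_pH_\xi,\qquad b_0=b_*+h'(w_1)-w_1^{-1}F_p\,p .$$

The equations for $y$ do not involve $z$, so the series $Y$ of Lemma 2 is independent of $z$. Near the time in question, both inputs satisfy $\dot w_1=w_1$. Hence $y$ becomes a formal power series in $w_1$, on which $\frac{\mathrm d}{\mathrm dt}$ acts as $w_1\frac{\mathrm d}{\mathrm dw_1}$. At that time, $w_1=\theta$.

In a block (3), the equations read $y_0=-w_1y_q$ and $y_i=\dot y_{i-1}-h^{[i]}(w_1)$, where $h^{[1]},\dots,h^{[q]}$ are the corresponding components of $h$. The coefficients of $y_q=\sum_{j\ge2}\pi_jw_1^j$ thus satisfy

$$\pi_j=-j^q\pi_{j-1}-\sum_{i=1}^qj^{q-i}h_j^{[i]},\qquad\pi_1=0 .$$

The matrix $F_p$ inserts $y_q$ into the row of $h^{[q]}$. So, for $j\ge2$, the coefficient of $w_1^{j-1}$ in $b_0$ equals $T_jh_j$ plus terms depending on $h_2,\dots,h_{j-1}$. Here $T_j$ is triangular, with diagonal entries $j$ or $j+1$. By choosing the $h_j$ successively, we can make $b_0$ agree to any finite order with any prescribed polynomial $b(w_1)$ satisfying $b(0)=b_*$. This choice does not affect $\mathcal A$.

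Start the recursion (10) from such a polynomial $b$. Then $b_j$ equals $(-w_1)^jb^{(j)}(w_1)$ plus terms involving lower derivatives of $b$. The values $b(1),\dots,b^{(r-1)}(1)$ can be prescribed freely, so we can arrange that $b_0,\dots,b_{r-1}$ form a basis at $w_1=1$. Their determinant is then a nonzero Laurent polynomial in $w_1$. Its lowest nonzero coefficient is unchanged if $b$ is modified at sufficiently high order.

For a suitable polynomial $h$, the formal expansion of $\Delta$ in $\theta$ is therefore nonzero, and it is the same for both inputs. Let $j$ be the order of a nonzero coefficient. The product of $\Delta_j(w^\flat,0)$, $\Delta_j(w^\sharp,1)$ and the polynomial from Step 1 has the asserted property. ∎

### Proof of Proposition 4

*Step 1: Reduction.* As in the proof of Proposition 1, write $p$ for $\dot y_0$, which now lies in $\mathbb C=\mathbb R^2$. Near the origin, the system becomes

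$$\dot z=Z(z,p),\qquad\dot y_0=p,\qquad y_0=G(z,p).$$

Here $Z-\lambda z$ and $G$ vanish to second order, and the quadratic part of $G$ is close to $zp+z^2$. Replacing $y_0$ by $y_0-\gamma(z)$ in the argument of $f$, with $\gamma$ flat, preserves the Taylor series and changes $G$ into $G+\gamma$.

By Borel's theorem, there is a smooth $Y(z)$ whose Taylor series is the $y_0$-component of the series in Lemma 2. Let $\pi(z)$ solve $\pi=DY(z)Z(z,\pi)$. Then $\gamma_0(z)=Y(z)-G(z,\pi(z))$ is flat. We take $\gamma=\gamma_0+\gamma_1$, with $\gamma_1$ chosen below, and put $e=y_0-Y(z)$. Along small solutions,

$$\dot e=\bigl(I+O(|z|)\bigr)(p-\pi),\qquad e-\gamma_1(z)=\bigl(M(z)+O(|z|^2+|p|)\bigr)(p-\pi),\tag{20}$$

where the real $2\times2$ matrix $M(z)$ is the linear part of $G_p(z,0)$.

Let $\zeta=\mathrm e^{-3\pi\mathrm i/4}$, $T=\pi/2$ and $\Omega(t)=M(\mathrm e^{\lambda t}\zeta)^{-1}$ on $[0,T]$. For (6), $M(z)$ is multiplication by $z$. So $\Omega(t)$ has nonreal eigenvalues, whose real part $\alpha(t)$ has a single, simple zero $t_*\in(0,T)$, and is negative before it and positive after it. These properties persist for nearby quadratic parts.

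Near the origin, define the flat function

$$\gamma_1(z)=\exp(-|z|^{-1/2})\ \chi\!\left(\frac{\arg z-\arg(\mathrm e^{\lambda t_*}\zeta)}{\beta|z|}\right).$$

Here $\chi\ge0$ is smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. The constant $\beta>0$ is small in terms of $\Omega$ only. Extend $\gamma$ smoothly to all of $\mathbb C$.

*Step 2: The contradiction.* Suppose there are solutions satisfying (4) with $z(0)=\varepsilon\zeta$ for all small $\varepsilon>0$. On $[0,T]$, they satisfy $z=\varepsilon\mathrm e^{\lambda t}\zeta+O(\varepsilon^2)$, $p=O(\varepsilon^2)$, $e=O(\varepsilon^2)$ and $\frac{\mathrm d}{\mathrm dt}\arg z=1+O(\varepsilon)$. Hence (20) gives

$$\dot e=\bigl(\varepsilon^{-1}\Omega(t)+O(1)\bigr)\bigl(e-\gamma_1(z)\bigr).$$

The forcing vanishes outside an interval $[t_-,t_+]$ of length at most $5\beta\varepsilon$, which lies within $O(\varepsilon)$ of $t_*$.

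Choose a smooth frame in which $\Omega(t)-\alpha(t)I$ is skew-symmetric. In the associated norm, $\frac{\mathrm d}{\mathrm dt}\|e\|=(\alpha/\varepsilon+O(1))\|e\|$ outside $[t_-,t_+]$. Integrating forwards from $0$ and backwards from $T$ yields $e(t_\pm)=O(\mathrm e^{-c/\varepsilon})$ for some $c>0$.

On $[t_-,t_+]$, the transition matrix $U$ is close to the identity because $\beta$ is small. Moreover, $\Omega(t)$ is close to the invertible matrix $\Omega(t_*)$, and $\gamma_1$ is real and nonnegative. Variation of constants therefore gives

$$|e(t_+)-U(t_+,t_-)e(t_-)|\ \ge\ \frac{c'}\varepsilon\int_{t_-}^{t_+}\gamma_1(z(t))\,\mathrm dt\ \ge\ c''\,\mathrm e^{-C/\sqrt\varepsilon}$$

with $c',c''>0$. For small $\varepsilon$, this contradicts the bound on $e(t_\pm)$. ∎
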